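\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{Sharp Limits to the Distributionally Robust Validation of Surrogate Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Distributionally robust evaluation certifies a surrogate when a transformation of it predicts individual treatment effects under every counterfactual coupling of the trial arms. We determine when such a certificate exists, allowing the outcome to be rescored. For two arms with arbitrary distributions there are only two possibilities. Either the data are compatible with \emph{dissociation}, in which treatment changes both the surrogate and the outcome in no patient, or a pair of dichotomizations, possibly depending on covariates, is certified. For normal arms with common marginal variances, within-arm correlation $\rho\in(0,1)$ and standardized effects $d_S,d_Y\ge0$, the smallest compatible proportion of patients affected on both endpoints is $\{2\Phi_\rho(d_S/2,d_Y/2)-1\}_+$, where $\Phi_\rho$ is the bivariate normal distribution function. This value is unchanged by adding any number of treatments with intermediate effects in the same population. In the other direction, we prove that perfect surrogacy cannot be refuted. If the surrogate is atomless, the outcome has an exponential moment, and finitely many treatment contrasts change the surrogate distribution in linearly independent ways, then one square-integrable transformation reproduces every individual treatment effect under compatible couplings. Below the normal threshold and with nonzero effects, the identified set for the optimally explained fraction of the individual effect is therefore all of $[0,1]$. We also give a finite-sample test of dissociation.

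\vspace{0.3cm}
\noindent\textbf{Keywords:} Surrogate evaluation; Partial identification; Counterfactual coupling; Gaussian noise stability; Non-testability.
\end{abstract}

\section{Introduction}

\subsection{Background}

A trial that relies on a surrogate marker assumes that a treatment which moves the marker also moves the clinical outcome. Correlation between the two does not establish this \citep{fleming}. Causal criteria therefore compare a patient's treatment effect on the marker with the same patient's treatment effect on the outcome. Each patient is observed under only one treatment, so these criteria depend on a coupling of the trial arms that randomization does not reveal.

\citet{liu} proposed to choose the surrogate transformation with the largest worst-case explained variation of the individual effect. A positive worst case certifies the surrogate over their ambiguity set. They estimate this value for a finite basis and a covariance-based ambiguity set, and it is close to zero in some of their examples. This leaves open the question on which the approach depends: \emph{which trials can produce a certificate at all?} A zero might be caused by a poor basis, by the covariance relaxation, by the scale of the outcome, or by having studied only one treatment. It might also be unavoidable. The opposite question is whether a trial can ever show that a marker is a poor surrogate.

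\subsection{Related literature}

Surrogates have been evaluated through conditional independence \citep{prentice}, meta-analysis \citep{buyse}, principal stratification \citep{frangakis,gilbert}, individual causal association \citep{alonso}, and optimal transformations \citep{wang}. The last three involve cross-arm dependence. \citet{ma} bound the frequency of the individual surrogate paradox for discrete endpoints. Optimal transport gives sharp bounds for a prespecified counterfactual functional \citep{ji,lin}. Our question concerns all transformations simultaneously.

The closest identification result is due to \citet{zaidi}. For two binary endpoints, they show that a violation of inequality \eqref{eq:ineq} below implies that some individual is affected on both. The inequality resembles the instrumental inequality of \citet{pearl}. \citet{kwon} give sharp testable implications of a different hypothesis, full mediation, for discrete mediators. Our two-arm duality is an application of \citet{strassen}; its role here is to show that this one family of inequalities decides the maximin problem. The normal theorem combines the noise-stability inequality of \citet{borell} with a new construction that serves all arms at once.

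Non-refutability is related to Pearl's conjecture, proved by \citet{gunsilius}, that a nonseparable instrumental variable model with a continuous treatment is untestable. We need the much more restrictive additive model with an independent error, whose identification with discrete instruments is studied by \citet{loh}. Matching only the \emph{average} effect is easy, since one can rescale any marker whose mean is affected \citep{margueritte}. Matching individual effects imposes infinitely many constraints, so the purification theorem of \citet{dww} does not apply. \citet{gutmann} obtained exact purification under a different infinite family of constraints. Our iteration is in the spirit of convex integration \citep{gromov}.

\subsection{Our contributions}

First, we give a necessary and sufficient condition for certification in a two-arm trial with arbitrary covariates, surrogates and outcomes (Theorem~\ref{thm:dich}). When the condition fails, one coupling defeats every surrogate transformation on every outcome scale. When it holds, dichotomizing both endpoints is enough.

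Second, we solve the problem for normal arms (Theorem~\ref{thm:normal}). With positively correlated endpoints and effects in the same direction, certification is possible exactly when
\[
\Phi_\rho(d_S/2,\,d_Y/2)>1/2 .
\]
For two effects of $0.3$ standard deviations, this requires a correlation above about $0.93$. The impossibility holds simultaneously for any number of treatments whose effects lie in the same range. It also holds for vector endpoints of any dimension whose means vary along one direction each. Proposition~\ref{prop:free} gives a sufficient condition for impossibility without normality.

Third, we prove that an atomless marker cannot be refuted as a perfect surrogate, under an exponential moment and a linear independence condition (Theorem~\ref{thm:perfect}). For one trial, the latter says only that treatment changes the distribution of the marker. Finally, Theorem~\ref{thm:test} gives a distribution-free test and a lower confidence bound. All proofs are in the Appendix.

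\section{Target estimand and partial identification}

\subsection{Study setup and surrogate utility}

Let $\mathcal A$ be a finite set of treatments. A patient has covariates $X\in\mathcal X$ and potential surrogate and outcome values $(S^{(a)},Y^{(a)})\in\mathcal S\times\mathcal Y$, $a\in\mathcal A$. All three spaces are Polish. Write $P_a$ for the law of $(X,S^{(a)},Y^{(a)})$ in the target population. As in \citet{liu}, it is identified by combining the conditional laws given $X$ in a randomized source trial with the target covariate law $\Q_X$. Let $\mathcal Q$ be the set of all laws $\Q$ of $\{X,(S^{(a)},Y^{(a)})_{a\in\mathcal A}\}$ with these marginals.

Consider two arms, labelled $0$ and $1$. For a surrogate transformation $g$ and an outcome score $f$, both square-integrable in each arm, put
\[
\Delta_g=g(X,S^{(1)})-g(X,S^{(0)}),\qquad \Delta_f=f(X,Y^{(1)})-f(X,Y^{(0)}).
\]
The surrogate utility and its maximin value are
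\[
\mathcal R(g,f;\Q)=\E_\Q(\Delta_f^2)-\E_\Q\{(\Delta_f-\Delta_g)^2\},\qquad
\mathcal R^*(f)=\sup_g\inf_{\Q\in\mathcal Q}\mathcal R(g,f;\Q)\ge0 .
\]
\citet{liu} take $f(x,y)=y$ and $g$ in a finite-dimensional space of functions of $s$. We call the surrogate \emph{certifiable} if $\mathcal R^*(f)>0$ for some $f$ and some pair of arms. This gives the analyst the widest choice, so our impossibility results also apply to a fixed outcome scale and to any smaller class of transformations.

\subsection{Dual responders and dissociation}

\begin{definition}[Dissociation]
A patient is a \emph{dual responder} if neither $a\mapsto S^{(a)}$ nor $a\mapsto Y^{(a)}$ is constant. A law $\Q\in\mathcal Q$ is \emph{dissociated} if dual responders have probability zero. Let
\[
\kappa=\inf_{\Q\in\mathcal Q}\Q(\text{dual responder}).
\]
\end{definition}

A dissociated population consists of two types. In one, no treatment changes the outcome. In the other, no treatment changes the surrogate. Hence $\Delta_g\Delta_f=0$ for every patient, and
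\begin{equation}\label{eq:neg}
\mathcal R(g,f;\Q)=-\E_\Q(\Delta_g^2)\le0\quad\text{for all }g,f .
\end{equation}
Other causal criteria fail as well. The associative effects of \citet{frangakis} all vanish, and $\operatorname{Cov}(\Delta_g,\Delta_f)=-\E(\Delta_g)\E(\Delta_f)$ is negative whenever both average effects are positive.

\section{Limits of robust surrogate evaluation}

\subsection{An exact criterion for two arms}

For Borel sets $B\subset\mathcal X\times\mathcal S$ and $C\subset\mathcal X\times\mathcal Y$, define the identified quantity
\[
J(B,C)=P_1\{(X,S)\in B,\ (X,Y)\in C\}+P_0\{(X,S)\notin B,\ (X,Y)\notin C\}-1 .
\]

\begin{theorem}[Certification or dissociation]\label{thm:dich}
Let $\mathcal A=\{0,1\}$. The infimum defining $\kappa$ is attained, and
\[
\kappa=\sup_{B,C}J(B,C),\qquad \kappa^2\le\sup_{0\le f\le1}\mathcal R^*(f)\le\kappa .
\]
Exactly one of the following holds.
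\begin{enumerate}
\item[(a)] For all $B$ and $C$,
\begin{equation}\label{eq:ineq}
J(B,C)\le0 .
\end{equation}
Then $\mathcal Q$ contains a dissociated law, and $\mathcal R^*(f)=0$ for every $f$.
\item[(b)] Some $B$ and $C$ have $J=J(B,C)>0$. Then, with $g=\ind_B$ and $f=\ind_C$, every $\Q\in\mathcal Q$ satisfies
\[
\E_\Q(\Delta_g\Delta_f)\ge J,\qquad \E_\Q\{\min(\Delta_g,\Delta_f)\}\ge J,\qquad \mathcal R(Jg,f;\Q)\ge J^2 .
\]
\end{enumerate}
\end{theorem}

Thus, if any pair of transformations can be certified, a pair of responder definitions can be. In case (b), both average effects are at least $J$, so the certified pair also avoids the mean-effect surrogate paradox in the target population.

Case (a) also constrains the estimand of \citet{liu}. Suppose that there are no covariates and that their ambiguity set is the operator-norm ball of radius $1-\varepsilon_\Gamma$. Mix a dissociated law and the independent coupling with weights $1-\varepsilon_\Gamma$ and $\varepsilon_\Gamma$. The cross-arm correlation matrix of the mixture lies in that ball. By \eqref{eq:neg}, their maximin utility is at most $\varepsilon_\Gamma$ times the optimal working-independence utility, for every basis. Any positive value is then due to the margin $\varepsilon_\Gamma$.

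\subsection{The normal threshold for any number of treatments}

In the rest of this section there are no covariates unless they are mentioned. Let $\Phi_\rho$ be the distribution function of a standard bivariate normal vector with correlation $\rho$.

\begin{assumption}[Normal arms]\label{ass:normal}
There are unit vectors $u\in\R^{p_S}$ and $v\in\R^{p_Y}$, and constants $0<\rho<1$ and $d_S,d_Y\ge0$, such that in every arm $a$ the pair $(S,Y)$ is jointly normal with
\[
S\sim N(s_au,I),\quad Y\sim N(y_av,I),\quad |s_a|\le d_S/2,\quad |y_a|\le d_Y/2,\quad \|\operatorname{Cov}_a(S,Y)\|_{\rm op}\le\rho .
\]
\end{assumption}

The identity matrices result from standardizing marginal covariances that are common to the arms. Then $\rho$ bounds the largest canonical correlation, and $d_S,d_Y$ bound the treatment effects in Mahalanobis distance. The restriction to one direction per endpoint is automatic for two arms, and for any number of arms when the endpoints are scalar.

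\begin{theorem}[Normal threshold]\label{thm:normal}
Under Assumption~\ref{ass:normal}, some $\Q\in\mathcal Q$ has a proportion of dual responders at most
\[
\kappa_{\rm N}(\rho,d_S,d_Y)=\{2\Phi_\rho(d_S/2,d_Y/2)-1\}_+ .
\]
Suppose in addition that two of the arms have $(s_a,y_a)=\pm(d_S/2,d_Y/2)$, with $\operatorname{Corr}(u^\top S,v^\top Y)=\rho$ in both. Then $\kappa=\kappa_{\rm N}(\rho,d_S,d_Y)$, and the surrogate is certifiable if and only if $\Phi_\rho(d_S/2,d_Y/2)>1/2$. In that case $\ind(u^\top S>0)$ and $\ind(v^\top Y>0)$ provide the certificate.
\end{theorem}

The bound depends on neither the dimensions nor the number of arms. The second point is stronger than a statement about each comparison separately, because the \emph{same} division of patients into two types works for all treatments.

For example, take scalar endpoints with correlation $\rho$ and arbitrarily many treatments with $y_a=\rho s_a$. Prentice's criterion holds for every comparison, and the trial-level $R^2$ equals one. Below the threshold, these data are nevertheless compatible with a subpopulation that accounts for the whole effect of every treatment on the surrogate, and in which no treatment changes the outcome. Such evidence alone cannot guarantee that the surrogate generalizes to a population selected on unmeasured characteristics.

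The upper bound persists if $S$ and $Y$ are each replaced by a function of themselves that is common to all arms. It therefore covers probit and lognormal endpoints. For two arms with covariates, suppose that Assumption~\ref{ass:normal} holds given $X$, after a standardization that may depend on $X$. Conditioning on $X$ in $J(B,C)$ gives
$\kappa\le\E_{\Q_X}[\kappa_{\rm N}\{\rho(X),d_S(X),d_Y(X)\}]$.

Dissociation does not require normality. Let $\rho_a$ be the maximal correlation between functions of $S$ and functions of $Y$ in arm $a$. Write $P_a^S$ and $P_a^Y$ for the marginal laws, and $\operatorname{osc}(h)=\sup h-\inf h$.

\begin{proposition}[Dissociation without normality]\label{prop:free}
Suppose that there are probability measures $\mu_S,\mu_Y$ that have, for every $a$, densities satisfying
\[
\operatorname{osc}(d\mu_S/dP_a^S)\le1-\rho_a,\qquad \operatorname{osc}(d\mu_Y/dP_a^Y)\le1-\rho_a .
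\]
Then $\mathcal Q$ contains a dissociated law. The bound $1-\rho_a$ cannot be increased, even for two arms with binary endpoints.
\end{proposition}

\subsection{Perfect surrogacy cannot be refuted}

We now consider the most favorable coupling. A \emph{contrast} is a pair $(P_j,P_j')$ of laws of $(S,Y)$ under two treatments. Different contrasts may share an arm or come from different trials.

\begin{assumption}[Continuous and relevant marker]\label{ass:rel}
Under each law in the contrasts $(P_j,P_j')$, $j=1,\ldots,K$, the surrogate has no atoms and the outcome is real with $\E(e^{c|Y|})<\infty$ for some $c>0$. The $K$ signed measures $P_j^S-P_j'^S$ are linearly independent.
\end{assumption}

The assumption requires no association between $S$ and $Y$. Some relevance condition is necessary, because a marker whose law is unchanged cannot reproduce a nonzero average effect.

\begin{theorem}[Non-refutability]\label{thm:perfect}
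Under Assumption~\ref{ass:rel}, there is one measurable function $g$, square-integrable under all $2K$ laws, such that $Y-g(S)$ has the same distribution under $P_j$ and $P_j'$ for every $j$. Each contrast therefore has a coupling under which
\[
Y^{(1)}-Y^{(0)}=g(S^{(1)})-g(S^{(0)})\quad\text{almost surely}.
\]
\end{theorem}

Equivalently, under these conditions the model $Y=g(S)+U$, with $U$ independent of a finitely valued instrument, has no testable implications. The function we construct is generally unbounded and highly oscillatory. The theorem shows that evidence against perfect surrogacy must come from restrictions on the transformation or on the coupling.

For two arms and a real outcome, write $\Delta_Y=Y^{(1)}-Y^{(0)}$ and define the optimally explained fraction
\[
\tau(\Q)=1-\inf_g\E_\Q\{(\Delta_Y-\Delta_g)^2\}/\E_\Q(\Delta_Y^2).
\]

\begin{corollary}[Identified set]\label{cor:set}
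Suppose that two arms satisfy Assumption~\ref{ass:rel} and have different outcome distributions. Then $\{\tau(\Q):\Q\in\mathcal Q\}$ is an interval containing $1$. It equals $[0,1]$ if \eqref{eq:ineq} holds. In particular, it equals $[0,1]$ for two arms under Assumption~\ref{ass:normal} when $Y$ is scalar, both mean effects are nonzero, and $\Phi_\rho(d_S/2,d_Y/2)\le1/2$.
\end{corollary}

\section{Finite-sample inference under covariate shift}

Suppose that the source trial gives independent samples of sizes $n_1$ and $n_0$ from two arms, with empirical laws $\widehat P_1$ and $\widehat P_0$. Let $\kappa_{\rm src}$ be the value of $\kappa$ under the source covariate law $\mathbb P_X$. Fix real scores $G=g(X,S)$ and $F=f(X,Y)$, which may be learned from separate data, and define
\[
\widehat\kappa=\sup_{s,t\in\R}\{\widehat P_1(G>s,F>t)+\widehat P_0(G\le s,F\le t)-1\}.
\]
Let $\widehat U_1,\widehat U_0$ be the empirical laws of independent uniform samples of sizes $n_1,n_0$. Put $V=\sup_I\{\widehat U_1(I)-\widehat U_0(I)\}$, where $I$ ranges over intervals, and let $c_\alpha$ be its $(1-\alpha)$ quantile. The variable $V$ is at most the two-sample statistic of \citet{kuiper}, and $c_\alpha=O\{\min(n_0,n_1)^{-1/2}\}$.

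\begin{theorem}[Test and lower confidence bound]\label{thm:test}
If $\kappa_{\rm src}=0$, then $\Pr(\widehat\kappa>c_\alpha)\le\alpha$. In general, with probability at least $1-\alpha$,
\[
\kappa_{\rm src}\ge\widehat\kappa-c_{\alpha/2}-\{\log(2/\alpha)/(2n_0)\}^{1/2}.
\]
If $\mathbb P_X$ and $\Q_X$ are mutually absolutely continuous, then $\kappa>0$ if and only if $\kappa_{\rm src}>0$. If also $d\Q_X/d\mathbb P_X\ge w_0$, then $\kappa\ge w_0\kappa_{\rm src}$.
\end{theorem}

The test needs no estimate of the density ratio and no condition on the quality of the scores. Its power tends to one whenever some pair of thresholds for the fixed scores violates \eqref{eq:ineq} in the source population. For the two extreme arms in Theorem~\ref{thm:normal}, the scores $u^\top S$ and $v^\top Y$ give a consistent test everywhere above the threshold.

Scores can be learned by concave maximization. For $g$ and $f$ with values in $[0,1]$,
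\[
\E_{P_1}\{\min(G,F)\}-\E_{P_0}\{\max(G,F)\}=\int_0^1J(\{g>t\},\{f>t\})\,dt .
\]
The left side is concave in $(g,f)$, and its supremum is $\kappa$ by Theorem~\ref{thm:dich}.

\section{Numerical illustration}

Take two normal arms with scalar endpoints, correlation $\rho$, and $d_S=d_Y=d$. By the formula of \citet{owen}, the critical correlation $\rho^*$ solves
\[
\frac1\pi\int_0^{\arccos(\rho^*)/2}\exp\Big(-\frac{d^2}{8\cos^2t}\Big)\,dt=\Phi(d/2)-\frac12 ,
\]
so that $1-\rho^*\sim\pi d^2/4$ as $d\to0$. For comparison, every coupling satisfies
\[
\E(\Delta_S\Delta_Y)\ge d^2-\tfrac14\operatorname{Var}(\Delta_S-\Delta_Y)\ge d^2-2(1-\rho),
\]
where $\Delta_S=S^{(1)}-S^{(0)}$. A small multiple of $S$ is therefore certified on the original outcome scale when $\rho>1-d^2/2$. Table~\ref{tab} reports both values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Standardized effect $d$ & 0.2 & 0.3 & 0.5 & 0.8\\
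\midrule
Exact threshold $\rho^*$ over all outcome scales & 0.97 & 0.93 & 0.80 & 0.48\\
Sufficient threshold $1-d^2/2$ on the original scale & 0.98 & 0.955 & 0.875 & 0.68\\
\bottomrule
\end{tabular}
\caption{Within-arm correlation needed for certification. At or below $\rho^*$, no transformation is certified and the identified set for $\tau$ is $[0,1]$.}\label{tab}
\end{table}

\section{Discussion}

When \eqref{eq:ineq} holds, a zero worst-case utility reflects the information in the trial. It cannot be repaired by a richer basis, a sharper relaxation, or another outcome scale. In the normal model, it cannot be repaired by more treatments of similar strength either. Progress then requires larger effects, additional markers or covariates, or an assumption that excludes dissociation. This gives a concrete requirement for a scientifically restricted ambiguity set: it can yield a certificate only if it contains no dissociated law.

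A certificate is a minimal requirement and does not establish clinical validity. As $d_S\to\infty$ with $d_Y>0$, the threshold is crossed however weak the correlation is, because the marker then records exposure to treatment.

Some questions remain open. For a prespecified continuous outcome scale, we have shown that $\kappa>0$ is necessary for certification, but we have not determined the exact threshold. In the normal example it lies between the two rows of Table~\ref{tab}. We have also not determined $\kappa$ when many treatments move a normal vector surrogate in several directions.

\appendix
\section{Proofs}

\subsection{Two coupling lemmas}

We use the following form of Theorem~11 of \citet{strassen}; see also \citet[Theorem~1.27]{villani}. Compact sets suffice by inner regularity.

\begin{lemma}\label{lem:str}
Let $\mu,\mu'$ be probability measures on Polish spaces, and let $\mathcal E$ be a closed subset of the product. Write $\mathcal E[D]=\{z':(z,z')\in\mathcal E\text{ for some }z\in D\}$. Then
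\[
\min_\pi\pi(\mathcal E^c)=\sup_{D\text{ compact}}\{\mu(D)-\mu'(\mathcal E[D])\},
\]
where the minimum over couplings of $\mu$ and $\mu'$ is attained.
\end{lemma}

\begin{lemma}\label{lem:anchor}
Suppose that there are no covariates and that measures $\nu_S,\nu_Y$ satisfy
\begin{equation}\label{eq:hall}
\nu_S(B)+\nu_Y(C)\le P_a(S\in B\text{ or }Y\in C)\quad\text{for all }a,B,C .
\end{equation}
Then some $\Q\in\mathcal Q$ has a proportion of dual responders at most $1-\nu_S(\mathcal S)-\nu_Y(\mathcal Y)$.
\end{lemma}

\begin{proof}
The total mass of $\nu_S$ and $\nu_Y$ is at most one by \eqref{eq:hall}. Let $W$ take values in the disjoint union $\mathcal S\sqcup\mathcal Y\sqcup\{*\}$, with law $\nu_S$ on the first part, $\nu_Y$ on the second, and the remaining mass at $*$. Relate $w$ to $(s,y)$ if $w=s$ in the first part, $w=y$ in the second, or $w=*$. This relation is closed.

By \eqref{eq:hall} and Lemma~\ref{lem:str}, $W$ can be coupled with each $P_a$ so that the relation holds almost surely. Make the arms conditionally independent given $W$. If $W\in\mathcal S$, all $S^{(a)}$ equal $W$. If $W\in\mathcal Y$, all $Y^{(a)}$ equal $W$.
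\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}

Fix $B,C$, put $g=\ind_B$ and $f=\ind_C$, and write $g_a,f_a$ for their values under treatment $a$. The variable $T=g_1f_1+(1-g_0)(1-f_0)-1$ has mean $J=J(B,C)$ under every $\Q\in\mathcal Q$. If $T=1$, then $\Delta_g=\Delta_f=1$. If $T=0$, then $\Delta_g,\Delta_f\ge0$. Otherwise $T=-1$. Hence
\[
T\le\Delta_g\Delta_f,\qquad T\le\min(\Delta_g,\Delta_f),\qquad T\le\ind(\text{dual responder}).
\]
This gives $\kappa\ge\sup J$. It also gives (b), since $\mathcal R(Jg,f;\Q)\ge2J^2-J^2\E_\Q(\Delta_g^2)\ge J^2$ when $J>0$.

For the reverse inequality, apply Lemma~\ref{lem:str} to $P_1,P_0$ and the relation
\[
\mathcal E=\{(x,s)=(x',s')\}\cup\{(x,y)=(x',y')\}.
\]
Let $B,C$ be the projections of a compact set $D$ onto the coordinates $(x,s)$ and $(x,y)$. Then $\mathcal E[D]=\{(x,s)\in B\text{ or }(x,y)\in C\}$, so $P_1(D)-P_0(\mathcal E[D])\le J(B,C)$. Some coupling $\pi$ therefore has $\pi(\mathcal E^c)\le\sup J$.

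The two covariate values agree on $\mathcal E$, and $P_1,P_0$ have the same covariate marginal. Thus the two marginals of $\pi$ restricted to $\mathcal E^c$ also have the same covariate marginal. Recouple them with a common $X$, independently given $X$. The resulting law belongs to $\mathcal Q$ and has a proportion of dual responders at most $\sup J$. This proves the formula for $\kappa$ and attainment. Part (a) follows from \eqref{eq:neg}.

If $0\le f\le1$, then $\Delta_f^2-(\Delta_f-\Delta_g)^2\le\ind(\text{dual responder})$ for every $g$. Evaluating at a minimizing law gives $\mathcal R^*(f)\le\kappa$. The lower bound $\kappa^2$ follows from (b). \qed

\subsection{Proof of Theorem~\ref{thm:normal}}

Write $\varphi$ for the standard normal density and $\bar\Phi=1-\Phi$. We use two published facts.

The first is that $\varphi/\bar\Phi$ is increasing and convex \citep{sampford}. Equivalently, $(\log\Phi)''\le0$ and $(\log\Phi)'''\ge0$.

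The second is the inequality of \citet{borell}; see also \citet{mossel}. If $Z,Z'$ are jointly normal standard vectors with cross-covariance $\rho I$, $0<\rho<1$, and if $\Pr(Z\in B)=\Phi(x_1)$ and $\Pr(Z'\in C)=\Phi(x_2)$, then
\[
\Pr(Z\in B,\ Z'\in C)\le\Phi_\rho(x_1,x_2).
\]
This extends to any cross-covariance $\Sigma$ with $\|\Sigma\|_{\rm op}\le\rho$. Indeed, the block matrix with identity diagonal blocks and off-diagonal block $\Sigma/\rho$ is positive semidefinite. If $M_1,M_2$ are the two row blocks of its square root, then $(M_1Z,M_2Z')$ has standard marginals and cross-covariance $\Sigma$. Applying the inequality to complements gives, in every arm,
\begin{equation}\label{eq:borell}
P_a(S\in B\text{ or }Y\in C)\ge1-\Phi_\rho(x_1,x_2)\quad\text{if } P_a^S(B)=\bar\Phi(x_1),\ P_a^Y(C)=\bar\Phi(x_2).
\end{equation}

The next lemma constructs one measure that can be compared with all arms simultaneously.

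\begin{lemma}\label{lem:fold}
Let $h(x)=\Phi(\lambda x+b)$ with $\lambda\ge0$, and put $q=h\varphi$ and $H(x)=\int_x^\infty q$. Suppose that $m\ge0$ and $2H(m)\le H(-\infty)$. Let $\nu$ be the measure on $\R^p$ with density $q(m+|z_1|)\prod_{i\ge2}\varphi(z_i)$, whose mass is $2H(m)$. Let $\gamma_\theta=N(\theta e_1,I)$. For every $|\theta|\le m$ and every Borel set $B$,
\[
\nu(B)\le\Psi\{\gamma_\theta(B)\},\qquad\text{where }\Psi=H\circ\bar\Phi^{-1}.
\]
\end{lemma}

\begin{proof}
We begin with a sign-change argument of the kind used by \citet{vanzwet}. Since $(\log q)'''\ge0$, the function $\log q(m+t)-\log q(m-t)$ is convex on $[0,\infty)$. It vanishes at zero, so it changes sign at most once, from negative to positive. Therefore
\[
I(t)=\int_0^t\{q(m+r)-q(m-r)\}\,dr
\]
is first nonincreasing and then nondecreasing, with either phase possibly absent. Since $I(0)=0$ and $I(\infty)=2H(m)-H(-\infty)\le0$, we have $I\le0$ everywhere. Letting $t\downarrow0$ also gives $q'(m)\le0$.

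Put $\ell(t)=\log h(m+t)-mt$. This function is concave and $\ell'(0)=q'(m)/q(m)\le0$, so it is nonincreasing on $[0,\infty)$. Up to an additive constant,
\begin{equation}\label{eq:llr}
\log\frac{d\nu}{d\gamma_\theta}(z)=\ell(|z_1|)-\theta z_1 ,
\end{equation}
which is a concave function of $z_1$.

Suppose first that $\theta=-m$. For $z_1\le0$, both terms of \eqref{eq:llr} are nondecreasing in $z_1$. For $z_1\ge0$, their sum is $\log h(m+z_1)$, which is also nondecreasing. If $\gamma_{-m}(B)=\bar\Phi(x)$, the Neyman--Pearson lemma therefore gives $\nu(B)\le\nu(z_1>x-m)$. For $x\ge m$, the right side equals $H(x)$. For $x=m-t<m$, it equals
\[
H(m)+\int_m^{m+t}q=H(x)+I(t)\le H(x).
\]
This proves the claim for $\theta=-m$. Reflection gives $\theta=m$.

Now let $|\theta|<m$. By concavity of \eqref{eq:llr} and the Neyman--Pearson lemma, there is a set $D=\{z:z_1\in L\}$, with $L$ an interval, such that $\gamma_\theta(D)=\gamma_\theta(B)$ and $\nu(D)\ge\nu(B)$. The normal probability of an interval is unimodal or monotone in the mean. Hence $\gamma_\theta(D)\ge\min\{\gamma_m(D),\gamma_{-m}(D)\}$. Since $\Psi$ is nondecreasing,
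\[
\nu(B)\le\nu(D)\le\Psi[\min\{\gamma_m(D),\gamma_{-m}(D)\}]\le\Psi\{\gamma_\theta(B)\}.\qedhere
\]
\end{proof}

We now prove the theorem. Put $m_1=d_S/2$ and $m_2=d_Y/2$. If $\Phi_\rho(m_1,m_2)<1/2$, enlarge $m_1,m_2$ until equality holds. This preserves Assumption~\ref{ass:normal} and the value $\kappa_{\rm N}=0$. For the upper bound we may thus assume $\Phi_\rho(m_1,m_2)\ge1/2$.

\emph{Step 1: splitting the normal plane.} Let $(Z_1,Z_2)$ have distribution function $\Phi_\rho$. For $c\in[\rho/(1+\rho),\,1/(1+\rho)]$, define
\[
L_c=c(Z_1-m_1)-(1-c)(Z_2-m_2),\qquad E_1=\{L_c>0\},\quad E_2=\{L_c<0\}.
\]
In this range, $\operatorname{Cov}(L_c,Z_1)\ge0$ and $\operatorname{Cov}(-L_c,Z_2)\ge0$. Thus $h_j(x)=\Pr(E_j\mid Z_j=x)$ has the form required in Lemma~\ref{lem:fold}, with $H_j(x)=\Pr(Z_j>x,E_j)$. Since $E_1$ and $E_2$ are disjoint,
\begin{equation}\label{eq:split}
H_1(x_1)+H_2(x_2)\le1-\Phi_\rho(x_1,x_2)\quad\text{for all }x_1,x_2 .
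\end{equation}
On $E_1$, the event $Z_2>m_2$ implies $Z_1>m_1$. On $E_2$, the reverse implication holds. Hence \eqref{eq:split} is an equality at $(m_1,m_2)$.

\emph{Step 2: choosing the split.} The functions $D_j(c)=\Pr(E_j)-2H_j(m_j)$ are continuous, and
\[
D_1(c)+D_2(c)=2\Phi_\rho(m_1,m_2)-1\ge0 .
\]
At the left endpoint, $L_c$ is independent of $Z_1$, so $D_1=\Pr(E_1)\{1-2\bar\Phi(m_1)\}\ge0$. Similarly, $D_2\ge0$ at the right endpoint. The nonempty closed sets $\{D_1\ge0\}$ and $\{D_2\ge0\}$ cover an interval, so they intersect. Fix $c$ in both.

\emph{Step 3: constructing the coupling.} Rotate $u$ and $v$ onto the first coordinate axes. Let $\nu_S$ and $\nu_Y$ be the measures of Lemma~\ref{lem:fold} for $(h_1,m_1)$ and $(h_2,m_2)$. For any arm and any $B,C$, take $x_1,x_2$ as in \eqref{eq:borell}. Then
\[
\nu_S(B)+\nu_Y(C)\le H_1(x_1)+H_2(x_2)\le1-\Phi_\rho(x_1,x_2)\le P_a(S\in B\text{ or }Y\in C).
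\]
The total mass of the two measures is $2H_1(m_1)+2H_2(m_2)=2-2\Phi_\rho(m_1,m_2)$. Lemma~\ref{lem:anchor} gives the upper bound.

\emph{Step 4: sharpness.} Label the upper extreme arm $1$ and the lower one $0$. The sets $B=\{u^\top s>0\}$ and $C=\{v^\top y>0\}$ have $J(B,C)=2\Phi_\rho(d_S/2,d_Y/2)-1$. A dual responder for these two arms is a dual responder for $\mathcal A$, so $\kappa\ge\kappa_{\rm N}$ by Theorem~\ref{thm:dich}. If $\kappa_{\rm N}>0$, part (b) of that theorem gives the certificate. If $\kappa_{\rm N}=0$, the law in Step~3 is dissociated, and \eqref{eq:neg} applies to every pair of arms. \qed

\subsection{Proof of Proposition~\ref{prop:free}}

Fix an arm and sets $B,C$, and put $r=P_a^S(B)$ and $t=P_a^Y(C)$. Then
\[
\mu_S(B)-r=\operatorname{Cov}_a(d\mu_S/dP_a^S,\ind_B)\le(1-\rho_a)r(1-r),
\]
and similarly for $\mu_Y(C)-t$. Therefore
\begin{align*}
2P_a(S\in B\text{ or }Y\in C)&=r+t+\E_a\{\ind_B(S)-\ind_C(Y)\}^2\\
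&\ge r+t+(1-\rho_a)\{r(1-r)+t(1-t)\}\ge\mu_S(B)+\mu_Y(C).
\end{align*}
Apply Lemma~\ref{lem:anchor} to $\mu_S/2$ and $\mu_Y/2$.

For sharpness, let arm $1$ have binary endpoints with common mean $r\in(1/2,1)$ and correlation $\rho\ge0$. Let arm $0$ be the law of $(1-S,1-Y)$. For uniform $\mu_S,\mu_Y$, all four oscillations equal $o=(2r-1)/\{2r(1-r)\}$, which can take any positive value. Direct calculation gives $J(\{1\},\{1\})=2r(1-r)\{o-(1-\rho)\}$, which is positive whenever $o>1-\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:perfect}}

We first construct a randomized transformation. We then remove the randomness in stages, keeping the distributional constraints exact at every stage.

Let $\mu$ be the average of the $2K$ laws of $S$; it is atomless. Let $v_j(\omega)\in L^1(\mu)$ be the density of the complex measure
\[
B\mapsto\E_{P_j}(e^{i\omega Y};S\in B)-\E_{P_j'}(e^{i\omega Y};S\in B).
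\]
By the exponential moment, $v_j$ is an analytic $L^1(\mu)$-valued function on a strip around $\R$. For real $\omega$ we have $|v_j(\omega)|\le2K$ and $v_j(-\omega)=\overline{v_j(\omega)}$. The functions $v_j(0)$ are linearly independent and integrate to zero.

A \emph{kernel} is a measurable map $s\mapsto k_s\in L^1(\R;\mathbb C)$ taking finitely many values. Put $\widehat k_s(\omega)=\int e^{-i\omega t}k_s(t)\,dt$. Call $k$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\int v_j(\omega)(s)\,\widehat k_s(\omega)\,\mu(ds)=0\quad\text{for all }j\text{ and all }\omega\in\R .
\end{equation}
Sums and real parts of balanced kernels are balanced. Let $\varrho(t)=(1+t^2)^{-2}$. Call a balanced kernel \emph{admissible} if each $k_s$ is a continuous probability density lying between two positive multiples of $\varrho$.

Fix a symmetric Schwartz probability density $\eta$ whose Fourier transform has compact support. One example is the normalized square of the inverse transform of an even smooth bump function.

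\emph{Step 1: correction functions.} Fix $\Omega>0$. We claim that there are smooth $L^1(\mu)$-valued functions $w_1,\ldots,w_K$ and $u_1,\ldots,u_K$ on $[-\Omega,\Omega]$ with the following properties:
\begin{enumerate}
\item[(i)] each $v_j(\omega)$ lies in the span of $w_1(\omega),\ldots,w_K(\omega)$;
\item[(ii)] all $u_l(\omega)$ are constant on the cells of one finite partition, with values smooth in $\omega$;
\item[(iii)] $\int w_j(\omega)u_l(\omega)\,d\mu=\ind(j=l)$.
\end{enumerate}
Start with $w=v$. Choose bounded functions $\xi_l$ such that $A(\omega)=\det\{\int w_j(\omega)\xi_l\,d\mu\}$ is nonzero at $\omega=0$. This analytic function has finitely many zeros in $[-\Omega,\Omega]$, counted with multiplicity.

Suppose that the $w_j(\omega_0)$ are dependent for some $\omega_0$ in this interval. After relabelling, $\sum_jc_jw_j(\omega_0)=0$ with $c_1=1$. Replace $w_1(\omega)$ by $\sum_jc_jw_j(\omega)/(\omega-\omega_0)$. This preserves analyticity and (i), and divides $A$ by $\omega-\omega_0$. After finitely many replacements, the $w_j(\omega)$ are independent throughout $[-\Omega,\Omega]$.

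For each $\omega$ there is then a finite partition for which the matrix $M(\omega)=\{\int_Dw_j(\omega)\,d\mu\}_{j,D}$ has rank $K$. Full rank persists at nearby $\omega$ and under refinement. By compactness, one partition works on the whole interval. The columns of $M^*(MM^*)^{-1}$ give the values of $u_1,\ldots,u_K$ on its cells.

\emph{Step 2: an admissible kernel exists.} Apply Step~1 with $\Omega=1$. Let $\chi$ be smooth, compactly supported in $(-1,1)$, and equal to one near zero. Define finitely many Schwartz functions $\zeta_s$ by
\[
\widehat\zeta_s(\omega)=\chi(\omega)\sum_ju_j(\omega)(s)\int w_j(\omega)\,d\mu .
\]
The $w_j(0)$ and the $v_j(0)$ have the same span, so $\int\zeta_s(t)\,dt=\widehat\zeta_s(0)=0$.

Let $\psi$ be $\varrho*\eta$ normalized to a probability density, and put $\psi_\sigma(t)=\psi(t/\sigma)/\sigma$. We have $\varrho(t-y)\le C(1+|y|)^4\varrho(t)$ and $|\varrho'|\le2\varrho$. It follows that $\psi$ lies between positive multiples of $\varrho$ and that, for $\sigma\ge1$,
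\[
|\psi_\sigma(t-y)-\psi_\sigma(t)|\le C\sigma^{-1}(1+|y|)^5\psi_\sigma(t).
\]
Since $\zeta_s$ integrates to zero, $|\psi_\sigma*\zeta_s|\le C\sigma^{-1}\psi_\sigma$. For large $\sigma$, the support of $\widehat\psi_\sigma$ lies where $\chi=1$. By (i) and (iii), $\psi_\sigma-\psi_\sigma*\zeta_s$ is then balanced. Its real part is admissible once $\sigma$ is large enough.

\emph{Step 3: concentrating an admissible kernel.} For a real simple function $g$, put
\[
\mathcal V(k,g)=\iint\{t-g(s)\}^2k_s(t)\,dt\,\mu(ds),
\]
which is finite for admissible $k$. Given such $k$ and $g$, and $\delta>0$, we construct an admissible $k'$ and a simple $g'$ with
\begin{equation}\label{eq:step}
\mathcal V(k',g')\le\delta,\qquad \|g'-g\|_{L^2(\mu)}^2\le2\mathcal V(k,g).
\end{equation}

Partition $\mathcal S$ into finitely many cells on which $k$ and $g$ are constant, ignoring null cells. On a cell $E$, write $k_E$ and $g_E$ for their values. Fix $\epsilon\in(0,1)$ and put $\eta_h(t)=\eta(t/h)/h$. For all sufficiently small $h$, there are finitely many points $t_i$ and probabilities $p_i$ such that
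\begin{equation}\label{eq:mix}
\sum_ip_i\eta_h(t-t_i)\le(1+\epsilon)k_E(t)\quad\text{for all }t .
\end{equation}
To see this, condition $k_E$ on a long interval $[-N,N]$ to obtain a density $\widetilde k\le(1+\epsilon/4)k_E$. For small $h$ we have $\widetilde k*\eta_h\le(1+\epsilon/2)k_E$. On $[-2N,2N]$ this follows from the uniform convergence of $k_E*\eta_h$ to $k_E>0$. Outside that interval it follows from $\widetilde k*\eta_h(t)\le Ch^3|t|^{-4}$. Now discretize $\widetilde k$ on a fine grid. For fixed $h$, this changes the convolution by at most a constant times the mesh times $\varrho$, which proves \eqref{eq:mix}.

The remainder $r_E=k_E-(1-\epsilon)\sum_ip_i\eta_h(\cdot-t_i)$ has integral $\epsilon$ and satisfies $\epsilon^2k_E\le r_E\le k_E$. Split $E$ into sets $E_i$ with $\mu(E_i)=p_i\mu(E)$. For $s\in E_i$, put
\[
g'(s)=t_i,\qquad k''_s=(1-\epsilon)\eta_h(\cdot-t_i)+r_E .
\]
Because $\eta$ is centered, \eqref{eq:mix} gives $\sum_ip_i(t_i-z)^2\le2\int(t-z)^2k_E(t)\,dt$ for every real $z$. Taking $z=g_E$ proves the second inequality in \eqref{eq:step}. Taking $z=0$ shows that the contribution of $E$ to $\mathcal V(k'',g')$ is at most
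\[
\mu(E)\Big\{h^2\int t^2\eta+2\int t^2r_E+4\epsilon\int t^2k_E\Big\}.
\]
The middle term tends to zero with $\epsilon$, uniformly in the other choices, because $0\le r_E\le k_E$ and $\int r_E=\epsilon$. Choose $\epsilon$ and then $h$ so that $\mathcal V(k'',g')\le\delta/2$. These numbers, and the $p_i,t_i$, are now fixed.

It remains to restore balance by a suitable choice of the $E_i$ and a small correction. On $E$,
\begin{equation}\label{eq:diff}
k''_s-k_s=(1-\epsilon)\sum_i\{\ind_{E_i}(s)-p_i\}\,\eta_h(\cdot-t_i).
\end{equation}
The Fourier transform of this difference vanishes at zero and outside a fixed compact subset of some interval $(-\Omega,\Omega)$. Apply Step~1 with this $\Omega$, and define a kernel $b$ by
\[
e_j(\omega)=\int w_j(\omega)(s)\{\widehat k''_s(\omega)-\widehat k_s(\omega)\}\,\mu(ds),\qquad
\widehat b_s(\omega)=\sum_je_j(\omega)\,u_j(\omega)(s),
\]
with both functions set to zero outside $[-\Omega,\Omega]$. By (i) and (iii), $k''-k-b$ is balanced. Hence $k'=k''-\operatorname{Re}b$ is balanced. Each $k_s'$ integrates to one because $e_j(0)=0$.

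Up to null sets, $(E,\mu)$ is isomorphic to an interval with Lebesgue measure. Cut that interval into $n$ equal pieces, and divide each piece among the $E_i$ in the proportions $p_i$. As $n\to\infty$, $\ind_{E_i}\to p_i\ind_E$ in the weak-star topology of $L^\infty(\mu)$. This convergence is uniform on compact subsets of $L^1(\mu)$, in particular on
\[
\{\partial_\omega^lw_j(\omega):|\omega|\le\Omega,\ 0\le l\le4,\ 1\le j\le K\}.
\]
By \eqref{eq:diff}, $e_j$ and its first four derivatives tend uniformly to zero. The same holds for $\widehat b_s$, uniformly in $s$, by (ii). Fourier inversion and four integrations by parts give $\sup_{s,t}|b_s(t)|/\varrho(t)\to0$. Since $k''_s\ge\epsilon^2k_s$, the kernel $k'$ is admissible for large $n$, and $\mathcal V(k',g')\le\delta$. This proves \eqref{eq:step}.

\emph{Step 4: passing to the limit.} Start from the kernel of Step~2 and $g_0=0$. Iterating Step~3 gives admissible kernels $k^{(n)}$ and simple functions $g_n$ with
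\[
\mathcal V(k^{(n)},g_n)\le4^{-n},\qquad \|g_{n+1}-g_n\|^2_{L^2(\mu)}\le2\cdot4^{-n}\qquad(n\ge1).
\]
Thus $g_n\to g$ in $L^2(\mu)$ for some $g$. For each real $\omega$,
\[
\int|\widehat k^{(n)}_s(\omega)-e^{-i\omega g(s)}|\,\mu(ds)\le|\omega|\{2^{-n}+\|g_n-g\|_{L^2(\mu)}\}\to0 .
\]
Since $v_j(\omega)$ is bounded, \eqref{eq:bal} yields $\int v_j(\omega)e^{-i\omega g}\,d\mu=0$. Hence $Y-g(S)$ has the same characteristic function under $P_j$ and $P_j'$. To obtain the coupling, draw a common value of $Y-g(S)$, and draw each arm from its conditional law given that value. \qed

\subsection{Proof of Corollary~\ref{cor:set}}

Along any segment in the convex set $\mathcal Q$, the optimal utility $\sup_g\E_\Q(2\Delta_g\Delta_Y-\Delta_g^2)$ is a finite supremum of affine functions. It is therefore convex and lower semicontinuous on a closed interval, and hence continuous. The denominator $\E_\Q(\Delta_Y^2)$ is affine, and it is positive because the outcome laws differ. Thus the range of $\tau$ is a subinterval of $[0,1]$. It contains $1$ by Theorem~\ref{thm:perfect}, and it contains $0$ whenever a dissociated law exists. Theorems~\ref{thm:dich} and~\ref{thm:normal} give the remaining claims. \qed

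\subsection{Proof of Theorem~\ref{thm:test}}

The distribution of the data does not depend on the coupling. We may therefore draw the patients from a source law attaining $\kappa_{\rm src}$. Define
\[
W=\begin{cases}
\arctan(G)-2,& S^{(1)}=S^{(0)},\\
2-\arctan(F),& S^{(1)}\ne S^{(0)},\ Y^{(1)}=Y^{(0)},\\
0,&\text{otherwise}.
\end{cases}
\]
This variable does not depend on the assigned treatment, so it has the same law in both samples. It equals zero exactly for dual responders.

For real $s,t$, the interval $I=(\arctan s-2,\ 2-\arctan t)$ contains zero. A treated patient with $G>s$ and $F>t$ has $W\in I$. A control patient with $W\in I\setminus\{0\}$ has $G>s$ or $F>t$. Hence
\[
\widehat\kappa\le\sup_I\{\widehat P_1(W\in I)-\widehat P_0(W\in I)\}+\widehat P_0(W=0).
\]
Represent $W$ as a monotone function of a uniform variable. Preimages of intervals are intervals, so the first term is stochastically at most $V$. The second is a binomial proportion with mean $\kappa_{\rm src}$, and it vanishes if $\kappa_{\rm src}=0$. This proves validity of the test. Hoeffding's inequality and a union bound give the confidence statement.

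Finally, take a target law attaining $\kappa$, and let $r(x)$ be its conditional proportion of dual responders. Replacing $\Q_X$ by $\mathbb P_X$ gives a compatible source law, so $\kappa_{\rm src}\le\int r\,d\mathbb P_X$, while $\kappa=\int r\,d\Q_X$. Thus $\kappa=0$ implies $\kappa_{\rm src}=0$, and $\kappa\ge w_0\kappa_{\rm src}$ under the stated bound. Exchanging the two populations gives the converse implication. \qed

\end{document}
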